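\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ms}{\operatorname{ms}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\oX}{\overline{X}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The CLT for the Symbolic Correlation Integral]
{A Short Proof of the Central Limit Theorem for the Symbolic Correlation
Integral under Short-range Dependence}
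\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Schnurr,
Silbernagel and Ruiz Mar\'in for the symbolic correlation integral. It needs no
theory of U-statistics, no blocking, no fourth moments and no previously known
central limit theorem. The summability condition of the original statement
contains a symbol which has two meanings in that paper. With one meaning we
obtain the theorem in full, even without the weights in the condition. With the
other, literal one we obtain it under any of three mild regularity assumptions,
and an example shows that it is false if nothing is added.
\end{abstract}

\maketitle

\section{Background and Introduction}

An ordinal pattern records the ranks of $d$ consecutive observations and forgets
their values. The vector $(0.7,0.2,0.9)$, for instance, has the pattern
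$(2,1,3)$. Since the work of \citet{BP}, the distribution of these patterns has
served as a measure of complexity for time series. The symbolic correlation
integral $S^d$ of \citet{CMR} is the probability that two independent draws from
this distribution agree, and $-\log S^d$ is the R\'enyi-2 permutation entropy.
One estimates $S^d$ by the proportion $S_n^d$ of matching pairs among $n$
observed patterns.

The i.i.d.\ case was treated by \citet{W}. For 1-approximating functionals of
absolutely regular time series, the main result of \citet[Theorem~4.4]{SSR}
states that $\sqrt n(S_n^d-S^d)$ is asymptotically normal if
\begin{equation}\label{eq:orig}
  \sum_{k=1}^\infty k^2\bigl(\beta_k+a_k+\phi(a_k)\bigr)<\infty
\end{equation}
(see Section~\ref{sec:def} for the notation). Their proof adapts the theory of
\citet{BBD}. It involves a coupling with independent blocks, a fourth moment
inequality, and an estimate of a fourfold sum for the degenerate part of the
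Hoeffding decomposition. The recent functional limit theorem of \citet{SRS},
which assumes a Lipschitz condition, also rests on general results for
U-statistics.

A second line of work starts from the pattern frequencies. Closest to the present
note are \citet[Theorems~2.12 and~2.14]{SD}. Under a Lipschitz condition they
deduce the asymptotic normality of the frequencies from
\citet[Theorem~18.6.3]{IL}, and pass to a bilinear form by the delta method.
\citet[Theorem~2.3]{SW} remove the Lipschitz condition, at the price of faster
rates, by using the blocking theorem of \citet{SSR}. In both cases the main work
is done by a quoted central limit theorem for functionals of mixing sequences.

Our aim is a proof which is short with all of this work included. We also start
from the frequencies. The point is that functions of a pattern are bounded. For
bounded variables, the error in the martingale approximation of \citet{G} is
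controlled by two covariance identities, and the resulting martingale has bounded
increments, so that the product argument of \citet{SZ} and \citet{M} takes a few
lines. These devices are classical, and Proposition~\ref{prop:clt}, which
combines them, is a variant of the theorem of Ibragimov and Linnik just mentioned
(see \citealp{DMV} for related projective criteria). The only limit theorems we
quote are the ergodic theorem and L\'evy's continuity theorem.

Condition \eqref{eq:orig} needs a comment. In \citet{SSR} the symbol $a_k$
denotes the approximating constants. In their coupling result, Theorem~B.2, it
also denotes the accuracy of the coupling, which we write as
\begin{equation}\label{eq:alpha}
  \alpha_k:=\Bigl(2\sum_{l\ge k}a_l\Bigr)^{1/2}.
\end{equation}
If \eqref{eq:orig} is read with $\alpha_k$, we prove the theorem in full, and the
weights $k^2$ turn out to be superfluous. If it is read literally, with the
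approximating constants, the statement is false in general. We prove it in this
reading whenever $\phi(\eps)=O(\eps)$, or $\phi$ is concave, or $k^2a_k$ is
eventually non-increasing. This includes all polynomial and geometric rates
allowed by \eqref{eq:orig}.

Section~\ref{sec:def} fixes the setting and Section~\ref{sec:sci} expresses the
estimator through frequencies. The central limit theorem is proved in
Section~\ref{sec:clt} and related to \eqref{eq:orig} in Section~\ref{sec:sum}.
Appendix~\ref{app} contains the counterexample, on which none of the proofs
depends.

\section{Mathematical Definitions}\label{sec:def}

Let $(Z_t)_{t\in\Z}$ be a stationary time series, realized as the coordinate
process on $\R^\Z$ with shift $\tau$, and let
$\A_k^l:=\sigma(Z_t:k\le t\le l)$. A \emph{functional} of $(Z_t)$ is a sequence
of random variables of the form $X_t=X_0\circ\tau^t$.

\begin{definition}
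The time series $(Z_t)$ is \emph{absolutely regular} if
\[
  \beta_k:=\sup\sum_{i,j}\bigl|\Prob(A_i\cap B_j)-\Prob(A_i)\Prob(B_j)\bigr|
  \longrightarrow0,
\]
where $(A_i)$ and $(B_j)$ range over the finite partitions in $\A_{-\infty}^0$
and $\A_k^\infty$, respectively. A functional $(X_t)$ is \emph{1-approximating}
with constants $a_k\to0$ if $\E|X_0-\E(X_0|\A_{-k}^k)|\le a_k$ for all $k\ge0$.
\end{definition}

If $|U|,|V|\le1$, with $U$ measurable for $\A_{-\infty}^t$ and $V$ for
$\A_{t+k}^\infty$, then
\begin{equation}\label{eq:cov}
  |\Cov(U,V)|\le\beta_k .
\end{equation}
For simple functions this is immediate from the definition, and it passes to
uniform limits. Moreover, absolute regularity implies that $\tau$ is ergodic
\citep[Section~2.5]{B}. Hence the time averages of a bounded functional converge
almost surely to its mean. We write $\E_t:=\E(\,\cdot\,|\A_{-\infty}^t)$. By
stationarity, $(\E_sY)\circ\tau^t=\E_{s+t}(Y\circ\tau^t)$.

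From now on, $(X_t)$ is a real-valued 1-approximating functional of an absolutely
regular time series, $d\ge2$, and $\oX_t:=(X_t,\dots,X_{t+d-1})$.

\begin{definition}
The \emph{ordinal pattern} $\Pi(x)$ of $x\in\R^d$ is the vector of the ranks of
its entries, ties being broken by position. It belongs to the set $S_d$ of
permutations of $\{1,\dots,d\}$. The \emph{minimal spread} of $x$ is
$\ms(x):=\min_{i<j}|x_i-x_j|$.
\end{definition}

The minimal spread is taken from \citet{SSR}, as is the standing assumption that
ties have probability zero. Let $\phi$ be any function on $[0,\infty)$ with
$\phi(0)=\phi(0+)=0$ and
\begin{equation}\label{eq:phi}
  \Prob\bigl(\ms(\oX_0)\le2\eps\bigr)\le\phi(\eps).
\end{equation}
The choice made in that paper is $\phi(\eps)=2\Prob(\ms(\oX_0)\le2\eps)$; see
also Remark~\ref{rem:phi}. The constants $a_k$ and the function $\phi$ enter our
proof only through
\[
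  \delta_k:=\inf_{\eps>0}\Bigl(\phi(\eps)+\frac{a_k}{\eps}\Bigr).
\]

\section{Pattern Frequencies and the Symbolic Correlation Integral}
\label{sec:sci}

Put $\Pi_t:=\Pi(\oX_t)$ and $p_\pi:=\Prob(\Pi_0=\pi)$. The symbolic correlation
integral and its estimator are
\[
  S^d:=\sum_{\pi\in S_d}p_\pi^2,\qquad
  S_n^d:=\frac{2}{n(n-1)}\sum_{1\le s<t\le n}1_{\{\Pi_s=\Pi_t\}} .
\]
For the kernel $h(x,y):=1_{\{\Pi(x)=\Pi(y)\}}$ we have
$h_1(x):=\E h(x,\oX_0)=p_{\Pi(x)}$.

Let $\hat p_\pi$ be the relative frequency of $\pi$ among $\Pi_1,\dots,\Pi_n$.
Counting the ordered pairs $(s,t)$ with $\Pi_s=\Pi_t$ gives the known relation
$n^2\sum_\pi\hat p_\pi^2=n(n-1)S_n^d+n$ (cf.\ \citealp{WRKM}). We insert
$\hat p_\pi=p_\pi+(\hat p_\pi-p_\pi)$, note that
$\sum_\pi p_\pi\hat p_\pi=\frac1n\sum_{t=1}^nh_1(\oX_t)$, and obtain
\begin{equation}\label{eq:id}
  S_n^d-S^d=\frac2n\sum_{t=1}^n\bigl(h_1(\oX_t)-S^d\bigr)
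  +\sum_{\pi\in S_d}(\hat p_\pi-p_\pi)^2-\frac{1-S_n^d}{n}.
\end{equation}
Thus only ordinary averages of bounded functions of $\Pi_t$ remain to be studied.

\section{The Central Limit Theorem}\label{sec:clt}

For a functional $(Y_t)$ with $|Y_0|\le1$ and $\E Y_0=0$, let
\[
  \theta_k:=\|Y_0-\E_kY_0\|_1+\|\E_{-k}Y_0\|_1,\qquad k\ge0 .
\]
The two terms measure how much $Y_0$ depends on the distant future and on the
distant past.

\begin{lemma}\label{lem:theta}
Let $Y_t=g(\Pi_t)$, where $|g|\le1$ and $\E Y_0=0$. If
$\sum_k(\beta_k+\delta_k)<\infty$, then $\sum_k\theta_k<\infty$.
\end{lemma}

\begin{proof}
Fix $k\ge d$ and put $X_t':=\E(X_0|\A_{-k}^k)\circ\tau^t$. The pattern
$\Pi':=\Pi(X_0',\dots,X_{d-1}')$ is $\A_{-k}^{2k}$-measurable. It equals $\Pi_0$
unless $\ms(\oX_0)\le2\eps$ or $|X_t-X_t'|>\eps$ for some $0\le t<d$. By Markov's
inequality,
\begin{equation}\label{eq:guess}
  \Prob(\Pi_0\ne\Pi')\le\inf_{\eps>0}\bigl(\phi(\eps)+da_k/\eps\bigr)
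  \le d\delta_k .
\end{equation}
So $Y':=g(\Pi')$ satisfies $\|Y_0-Y'\|_1\le2d\delta_k$. Let $l\in\{2k,2k+1\}$.
Since $\E_lY'=Y'$, we have $\|Y_0-\E_lY_0\|_1\le4d\delta_k$. With $U$ the sign of
$\E_{-l}Y_0$, inequality \eqref{eq:cov} gives
\[
  \|\E_{-l}Y_0\|_1=\Cov(U,Y_0)\le\Cov(U,Y')+4d\delta_k\le\beta_k+4d\delta_k .
\]
Hence $\theta_l\le\beta_k+8d\delta_k$.
\end{proof}

\begin{proposition}\label{prop:clt}
Let $(Y_t)$ be a functional with $|Y_0|\le1$, $\E Y_0=0$ and
$\sum_k\theta_k<\infty$. Then $s^2:=\sum_{k\in\Z}\E(Y_0Y_k)$ converges
absolutely, and $W_n:=n^{-1/2}\sum_{t=1}^nY_t\xrightarrow{d}N(0,s^2)$.
\end{proposition}

Here $N(0,0)$ is the point mass at zero.

\begin{proof}
\emph{The variance.} For $k\ge0$ and $j=\lfloor k/2\rfloor$,
\[
  |\E(Y_0Y_k)|=\bigl|\E\bigl((Y_0-\E_jY_0)Y_k\bigr)+\E(Y_0\,\E_jY_k)\bigr|
  \le\theta_j+\theta_{k-j}.
\]
So the series converges absolutely, and therefore $\|W_n\|_2\to s$.

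\emph{Approximation by a martingale.} Fix $m\ge1$, put $P_t:=\E_t-\E_{t-1}$, and
write
\[
  Y_t=A_t+B_t+\sum_{-m<j\le m}P_{t+j}Y_t,\qquad
  A_t:=Y_t-\E_{t+m}Y_t,\quad B_t:=\E_{t-m}Y_t .
\]
The $\E_t$ are nested orthogonal projections. Hence, for $k\ge0$,
\[
  \E(A_0A_k)=\E\bigl((Y_0-\E_{k+m}Y_0)Y_k\bigr),\qquad
  \E(B_0B_k)=\E(Y_0\,\E_{-m}Y_k),
\]
and both are at most $\theta_{k+m}$ in absolute value. It follows that
$n^{-1/2}\sum_{t=1}^nA_t$ and $n^{-1/2}\sum_{t=1}^nB_t$ have $L_2$-norm at most
$\rho_m:=(2\sum_{k\ge m}\theta_k)^{1/2}$. Now let
\[
  D_t:=\sum_{-m<j\le m}P_tY_{t-j},\qquad M_n:=n^{-1/2}\sum_{t=1}^nD_t .
\]
The $D_t$ form a functional, they are martingale differences, and $|D_t|\le4m$.
For each $j$, the sums $\sum_{t=1}^nP_{t+j}Y_t$ and $\sum_{t=1}^nP_tY_{t-j}$
differ by at most $2m$ terms, each bounded by $2$. Therefore
\begin{equation}\label{eq:approx}
  \limsup_{n\to\infty}\|W_n-M_n\|_2\le2\rho_m .
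\end{equation}
As $\|M_n\|_2=\|D_0\|_2=:s_m$ for all $n$, this also shows $|s-s_m|\le2\rho_m$.

\emph{The limit.} Fix $u\in\R$ and let $Q_n:=\prod_{t=1}^n(1+iuD_t/\sqrt n)$.
Then $\E Q_n=1$ by the martingale property, and $|Q_n|\le e^{8u^2m^2}$. From
$e^{ix}=(1+ix)e^{-x^2/2+O(|x|^3)}$ as $x\to0$ we get
\[
  e^{iuM_n}=Q_n\exp\Bigl(-\frac{u^2}{2n}\sum_{t=1}^nD_t^2+O(n^{-1/2})\Bigr),
\]
with a non-random bound on the error term. The last factor is bounded, and by the
ergodic theorem it tends almost surely to $e^{-u^2s_m^2/2}$. So $\E e^{iuM_n}$
has the same limit, and \eqref{eq:approx} yields
\[
  \limsup_{n\to\infty}\bigl|\E e^{iuW_n}-e^{-u^2s_m^2/2}\bigr|\le2|u|\rho_m .
\]
As $m\to\infty$ we have $\rho_m\to0$ and $s_m\to s$. Thus
$\E e^{iuW_n}\to e^{-u^2s^2/2}$, and L\'evy's continuity theorem applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(X_t)$ be a 1-approximating functional of an absolutely regular time series,
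and suppose that
\begin{equation}\label{eq:new}
  \sum_{k=1}^\infty(\beta_k+\delta_k)<\infty .
\end{equation}
Then the series
\begin{equation}\label{eq:sigma}
  \sigma^2=\Var\bigl(h_1(\oX_1)\bigr)
  +2\sum_{k=2}^\infty\Cov\bigl(h_1(\oX_1),h_1(\oX_k)\bigr)
\end{equation}
converges absolutely, and $\sqrt n\,(S_n^d-S^d)\xrightarrow{d}N(0,4\sigma^2)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:theta} and Proposition~\ref{prop:clt} to
$Y_t=1_{\{\Pi_t=\pi\}}-p_\pi$. This shows that $\sqrt n(\hat p_\pi-p_\pi)$ is
tight for each $\pi$, so the last two terms of \eqref{eq:id} are $O_\Prob(1/n)$.
Now apply them to $Y_t=h_1(\oX_t)-S^d=p_{\Pi_t}-S^d$, for which $s^2=\sigma^2$.
\end{proof}

Since $S^d>0$, the delta method transfers the result to the R\'enyi-2 permutation
entropy $R_2=-\log S^d$.

\begin{corollary}
Under \eqref{eq:new},
$\sqrt n\,(-\log S_n^d-R_2)\xrightarrow{d}N\bigl(0,4\sigma^2/(S^d)^2\bigr)$.
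\end{corollary}

\section{Checking the Summability Condition}\label{sec:sum}

To arrive at Theorem~4.4 of \citet{SSR}, one only has to choose $\eps$ in the
definition of $\delta_k$.

\begin{corollary}\label{cor:orig}
The conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:orig} holds with $\alpha_k$ from \eqref{eq:alpha}
in place of $a_k$, or merely $\sum_k(\beta_k+\alpha_k+\phi(\alpha_k))<\infty$.
\item[(b)] Condition \eqref{eq:orig} holds and $\phi(\eps)\le C\eps$ for small
$\eps$.
\item[(c)] Condition \eqref{eq:orig} holds and $\phi$ is concave.
\item[(d)] Condition \eqref{eq:orig} holds and $k^2a_k$ is eventually
non-increasing.
\end{enumerate}
\end{corollary}

\begin{proof}
We must show that $\sum_k\delta_k<\infty$. Since $a_k=0$ implies $\delta_k=0$, we
consider only large $k$ with $a_k>0$. By the Cauchy--Schwarz inequality,
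\eqref{eq:orig} makes $\sqrt{a_k}$ and $\sqrt{\phi(a_k)}$ summable.

(a) Take $\eps=\alpha_k$. As $a_k\le\alpha_k^2$, we get
$\delta_k\le\phi(\alpha_k)+\alpha_k$.

(b) Take $\eps=\sqrt{a_k}$ to get $\delta_k\le(C+1)\sqrt{a_k}$.

(c) Take $\eps=\lambda a_k$ with $\lambda\ge1$. Concavity gives
$\phi(\eps)\le\lambda\phi(a_k)$, so
$\delta_k\le\inf_{\lambda\ge1}(\lambda\phi(a_k)+1/\lambda)=2\sqrt{\phi(a_k)}$.

(d) Take $\eps=a_j$ with $j=\lfloor k^{1/3}\rfloor$. Then $a_k/a_j\le j^2/k^2$,
so $\delta_k\le\phi(a_j)+k^{-4/3}$. Each $j$ arises from at most $7j^2$ values
of $k$.
\end{proof}

Case (b) contains the criterion $\sum_kk^2(\beta_k+a_k)<\infty$, which
\citet{SSR} state for differences $X_i-X_j$ with Lipschitz distribution
functions.

\begin{remark}\label{rem:phi}
In place of \eqref{eq:phi}, one may let $\phi$ be any function for which $h$ is
1-continuous in the sense of \citet[Definition~4.1]{SSR}. That property includes
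the bound
\[
  \E\bigl(|h(U,V)-h(\tilde U,V)|\,1_{\{\|U-\tilde U\|\le\eps\}}\bigr)
  \le\phi(\eps)
\]
for copies $U,\tilde U,V$ of $\oX_0$ with $V$ independent of $(U,\tilde U)$,
where $\|\cdot\|$ is the $\ell_1$-norm. Only \eqref{eq:guess} has to be checked.
Let $U=\oX_0$, and let $\tilde U$ be a conditionally independent copy of $U$
given $\A_{-k}^{2k}$, so that $\E\|U-\tilde U\|\le2da_k$. Let $\Pi'$ be a pattern
maximizing $q_\pi:=\Prob(\Pi_0=\pi|\A_{-k}^{2k})$, and let $p_*$ be the smallest
positive $p_\pi$. Integrating out $V$ in the bound above, we find
\[
  \Prob(\Pi_0\ne\Pi')\le1-\E\sum_\pi q_\pi^2
  =\Prob\bigl(\Pi(U)\ne\Pi(\tilde U)\bigr)
  \le\frac{\phi(\eps)}{p_*}+\frac{2da_k}{\eps}.
\]
This is \eqref{eq:guess} up to a constant factor.
\end{remark}

The side conditions in (b)--(d) cannot simply be dropped. The following statement
is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:ex}
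Let $d=2$ and $\phi(\eps)=2\Prob(\ms(\oX_0)\le2\eps)$. There is a bounded
1-approximating functional of an i.i.d.\ sequence, with absolutely continuous
finite-dimensional distributions and with approximating constants satisfying
\eqref{eq:orig}, such that $\sqrt n(S_n^d-S^d)$ is not tight and \eqref{eq:sigma}
does not converge absolutely.
\end{proposition}

\begin{thebibliography}{}

\bibitem[Bandt and Pompe(2002)]{BP}
Bandt, C. and Pompe, B. (2002). Permutation entropy: A natural complexity measure
for time series. \emph{Phys. Rev. Lett.}, 88:174102.

\bibitem[Borovkova et~al.(2001)]{BBD}
Borovkova, S., Burton, R., and Dehling, H. (2001). Limit theorems for functionals
of mixing processes with applications to U-statistics and dimension estimation.
\emph{Trans. Amer. Math. Soc.}, 353:4261--4318.

\bibitem[Bradley(2005)]{B}
Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and
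some open questions. \emph{Probab. Surveys}, 2:107--144.

\bibitem[Caballero-Pintado et~al.(2019)]{CMR}
Caballero-Pintado, M.~V., Matilla-Garc\'ia, M., and Ruiz Mar\'in, M. (2019).
Symbolic correlation integral. \emph{Econometric Reviews}, 38:533--556.

\bibitem[Dedecker et~al.(2007)]{DMV}
Dedecker, J., Merlev\`ede, F., and Voln\'y, D. (2007). On the weak invariance
principle for non-adapted sequences under projective criteria.
\emph{J. Theoret. Probab.}, 20:971--1004.

\bibitem[Gordin(1969)]{G}
Gordin, M.~I. (1969). The central limit theorem for stationary processes.
\emph{Dokl. Akad. Nauk SSSR}, 188:739--741.

\bibitem[Ibragimov and Linnik(1971)]{IL}
Ibragimov, I.~A. and Linnik, Yu.~V. (1971). \emph{Independent and Stationary
Sequences of Random Variables}. Wolters-Noordhoff, Groningen.

\bibitem[McLeish(1974)]{M}
McLeish, D.~L. (1974). Dependent central limit theorems and invariance
principles. \emph{Ann. Probab.}, 2:620--628.

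\bibitem[Salem and Zygmund(1947)]{SZ}
Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series.
\emph{Proc. Nat. Acad. Sci. USA}, 33:333--338.

\bibitem[Schnurr and Dehling(2017)]{SD}
Schnurr, A. and Dehling, H. (2017). Testing for structural breaks via ordinal
pattern dependence. \emph{J. Amer. Statist. Assoc.}, 112:706--720. Numbering as
in arXiv:1501.07858.

\bibitem[Schnurr et~al.(2024)]{SSR}
Schnurr, A., Silbernagel, A., and Ruiz Mar\'in, M. (2024). Limit theorems for the
symbolic correlation integral and the R\'enyi-2 entropy under short-range
dependence. arXiv:2410.18726.

\bibitem[Silbernagel et~al.(2026)]{SRS}
Silbernagel, A., Ruiz Mar\'in, M., and Schnurr, A. (2026). The symbolic
correlation integral: From functional limit theory to change-point detection.
arXiv:2612.34557.

\bibitem[Silbernagel and Wei{\ss}(2025)]{SW}
Silbernagel, A. and Wei{\ss}, C.~H. (2025). The joint asymptotic distribution of
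entropy and complexity. arXiv:2507.17625.

\bibitem[Wei{\ss}(2022)]{W}
Wei{\ss}, C.~H. (2022). Non-parametric tests for serial dependence in time series
based on asymptotic implementations of ordinal-pattern statistics.
\emph{Chaos}, 32:093107.

\bibitem[Wei{\ss} et~al.(2022)]{WRKM}
Wei{\ss}, C.~H., Ruiz Mar\'in, M., Keller, K., and Matilla-Garc\'ia, M. (2022).
Non-parametric analysis of serial dependence in time series using ordinal
patterns. \emph{Comput. Statist. Data Anal.}, 168:107381.

\end{thebibliography}

\appendix

\section{The Literal Summability Condition: A Counterexample}\label{app}

The time series below occasionally makes a tiny step whose direction has a very
long memory. Such steps hardly affect the approximating constants, but the ordinal
pattern registers their direction.

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\emph{Construction.} For $j\ge1$ let $r_j:=2^{-10^j}$ and $L_j:=r_j^{-3}$, so
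that $r_{j+1}=r_j^{10}$. Put $L_0:=1$. Let $Z_t=(U_t,G_t,N_t)$ be i.i.d.\ with
independent components, where $U_t$ and $G_t$ are uniform on $[0,1)$, and $N_t$
equals $j\ge1$ with probability $r_j$ and $0$ otherwise. (A Borel isomorphism
makes $Z_t$ real-valued.) Then $\beta_k=0$ for $k\ge1$.

Let $\xi_t^j:=1$ if $G_s>1/L_j$ for all $t-L_j<s\le t$, and $\xi_t^j:=-1$
otherwise. Put $J_t:=N_t1_{\{N_{t-1}=0\}}$ and
\[
  X_t:=\begin{cases}
    U_t&\text{if }J_t=0,\\
    \bigl(U_{t-1}+\xi_t^j\,r_{j+1}(1+U_t)\bigr)\bmod1&\text{if }J_t=j\ge1.
  \end{cases}
\]
Condition on the sequences $G$ and $N$. Then every $X_t$ is uniform on $[0,1)$,
and there are two cases. If $J_t=0$, then $X_t$ is independent of $X_{t-1}$. If
$J_t=j\ge1$, then $X_{t-1}=U_{t-1}$, so $X_t$ arises from $X_{t-1}$ by a step in
direction $\xi_t^j$ of length between $r_{j+1}$ and $2r_{j+1}$. This step wraps
around the unit interval with probability $\frac32r_{j+1}$. In both cases $X_t$
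has a density given $(U_s)_{s<t}$, so the finite-dimensional distributions are
absolutely continuous.

\emph{Condition \eqref{eq:orig} holds.} Let $L_{j-1}\le k<L_j$. Put $X':=X_0$ if
$J_0<j$, and $X':=U_{-1}$ otherwise. Then $X'$ is $\A_{-k}^k$-measurable. Adding
the bounds for the step length and for the probability of wrapping around, we get
\[
  \E|X_0-\E(X_0|\A_{-k}^k)|\le2\,\E|X_0-X'|
  \le8r_{j+1}\Prob(J_0\ge j)\le r_{j+1}/4 .
\]
So we may take $a_k:=r_{j+1}/4$, and $a_0:=1$. The event
$\{|X_0-X_{-1}|\le2a_k\}$ has probability at most $r_{j+1}$ given $J_0=0$, and it
is impossible if $1\le J_0\le j$. Since $\Prob(J_0>j)\le2r_{j+1}$, we obtain
$\phi(a_k)\le6r_{j+1}$. Consequently
\[
  \sum_{k\ge1}k^2\bigl(a_k+\phi(a_k)\bigr)
  \le7\sum_{j\ge1}L_j^3r_{j+1}=7\sum_{j\ge1}r_j<\infty .
\]

\emph{The conclusions fail.} Let $I_t:=1_{\{X_t<X_{t+1}\}}$, $p:=\E I_0$ and
$\hat p:=\frac1n\sum_{t=1}^nI_t$. By the two cases above,
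\[
  \E(I_t|G)=\frac12+\sum_{i\ge1}c_i\,\xi_{t+1}^i,\qquad
  c_i:=\Prob(J_0=i)\,\frac{1-3r_{i+1}}{2}\in[r_i/5,\,r_i].
\]
As $\Prob(\xi_0^i=1)=(1-1/L_i)^{L_i}<1/2$, we have $\E\xi_0^i<0$ for all $i$, and
hence $p<1/2$. With $\zeta_i:=\frac1n\sum_{t=1}^n(\xi_{t+1}^i-\E\xi_0^i)$,
\[
  \hat p-p=\bigl(\hat p-\E(\hat p|G)\bigr)+\sum_{i<j}c_i\zeta_i
  +c_j\zeta_j+\sum_{i>j}c_i\zeta_i .
\]
Take $n=L_j$ and let $j\to\infty$. Given $G$, the $I_t$ are 2-dependent, so the
first term has $L_2$-norm $O(n^{-1/2})=O(r_j^{3/2})$. The sequence $(\xi_t^i)_t$
is $(L_i-1)$-dependent and $\sum_ic_i\le1$, so the second term has $L_2$-norm at
most $(2L_{j-1}/L_j)^{1/2}=O(r_j^{27/20})$. The last term is $O(r_{j+1})$.
Therefore
\[
  \hat p-p=c_j\zeta_j+o_\Prob(r_j),
\]
and in particular $\hat p\to p$ in probability along this subsequence.

With probability at least $(1-1/L_j)^{2L_j}\ge1/16$ we have
$\xi_2^j=\dots=\xi_{n+1}^j=1$, and then $c_j\zeta_j\ge r_j/5$. Since
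$\sqrt n\,r_j=r_j^{-1/2}\to\infty$, the sequence $\sqrt n(\hat p-p)$ is not tight
along $n=L_j$. For $d=2$, identity \eqref{eq:id} reads
\[
  S_n^d-S^d=2(\hat p-p)(\hat p+p-1)+O(1/n),
\]
and $\hat p+p-1\to2p-1\ne0$. Hence $\sqrt n(S_n^d-S^d)$ is not tight either.
Finally, $h_1(\oX_t)=1-p+(2p-1)I_t$. Absolute convergence of \eqref{eq:sigma}
would thus keep $n\Var(\hat p)$ bounded, which contradicts the lack of tightness.
\end{proof}

\end{document}
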